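# Least upper bound of the truncation error of pivoted QR at a prescribed relative accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A\in\mathbb R^{m\times n}$ with $m\ge n>k\ge1$. Kawamura and Suda proved that the ratio of the rank-$k$ truncation error of QR decomposition with pivoting (pivoted QR) to that of the singular value decomposition (SVD), in the 2-norm, has the least upper bound $\sqrt{\frac{4^k-1}{3}(n-k)+1}$. Let $\theta$ be $\sigma_{k+1}(A)$ divided by the largest column norm. For each $0<\theta\le1$, we determine the least upper bound among matrices with this $\theta$, as a maximum over a $k$-parameter family of Kahan matrices. It is strictly below their constant and tends to it as $\theta\to0$. It lies between $1/3$ and $1$ times $\sqrt{n-k}\,\bigl(2/(1+\theta^{2/k})\bigr)^k$.

We also consider prescribed singular values $\sigma_1\ge\dots\ge\sigma_{k+1}>0$. Suppose that the quotients $\sigma_{i+1}/\sigma_i$ ($i<k$) are monotone and bounded away from zero, $n\ge5(k+1)^4$, and $\log n=o(k)$. Then the least upper bound is $e^{o(k)}\min\bigl\{\sigma_k/\sigma_{k+1},\ \prod_{i<k}\bigl(1+\sqrt{1-\sigma_{i+1}^2/\sigma_i^2}\bigr)\bigr\}$.

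**Keywords** Error analysis · Pivoting · QR decomposition · Singular values · Kahan matrix

**Mathematics Subject Classification** 65F55 · 15A45

## 1 Introduction

### 1.1 Low-rank approximation

Throughout, $m\ge n>k\ge1$, $N=n-k$, and arithmetic is exact. The singular values of $A\in\mathbb R^{m\times n}$ are $\sigma_1(A)\ge\dots\ge\sigma_n(A)$. The smallest 2-norm error of a rank-$k$ approximation is

$$\mathrm{SVD}_k(A)=\sigma_{k+1}(A).$$

Pivoted QR [2] is a cheaper method, which repeatedly selects a column with the largest residual. It yields a permutation $\Pi$ and a factorization

$$A\Pi=QR,\qquad R=(r_{ij})=\begin{pmatrix}R_{1k}&R_{2k}\\ O&R_{3k}\end{pmatrix},\qquad R_{1k}\in\mathbb R^{k\times k}.$$

Here $Q^TQ=I_n$, and $R$ is upper triangular with nonnegative diagonal and

$$r_{ll}^2\ge\sum_{i=l}^{j}r_{ij}^2\qquad(1\le l\le k,\ l<j\le n).\tag{1}$$

Stopping after $k$ steps leaves the error

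$$\mathrm{pivotQR}_k(A)=\|R_{3k}\|_2 .$$

We write $\nu(A)=r_{11}$ for the largest column norm. Our upper bounds hold however ties are resolved. In the examples, the column with the smallest index is taken.

### 1.2 Truncation error of pivoted QR

Kahan [10] showed that pivoted QR can be exponentially worse than SVD. Faddeev et al. [6] bounded the ratio of the errors for $k=n-1$. Higham [9] proved $\|R_{1k}^{-1}R_{2k}\|_2^2\le N(4^k-1)/3$, and Gu and Eisenstat [8, Theorem 7.2] proved $\sigma_j(R_{3k})\le2^k\sqrt N\,\sigma_{k+j}(A)$. For related worst-case estimates, see [1, 5]. The best constant depending only on the dimensions is known.

**Theorem 1** (Kawamura and Suda [11]) *The least upper bound of $\mathrm{pivotQR}_k(A)/\mathrm{SVD}_k(A)$ over matrices of rank greater than $k$ is*

$$\Lambda_0=\sqrt{\frac{4^k-1}{3}N+1}.$$

In the example of [11], the optimal relative error

$$\theta=\sigma_{k+1}(A)/\nu(A)$$

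tends to zero. That paper ends by asking which restrictions on $A$ lower the bound.

A different line of work gives convergence rates, using widths [1, 4] or determinants. In particular, Gilles [7] bounded every residual column by $(\sigma_1\cdots\sigma_{k+1})^{1/(k+1)}$. These estimates do not identify the worst ratio. Chen et al. [3] showed that orthonormal rows do not prevent pivoted QR from selecting a badly conditioned submatrix.

This paper determines the least upper bound $\Lambda(\theta)$ of the ratio for every $0<\theta\le1$. It satisfies $\Lambda(\theta)<\Lambda_0$, and Theorem 1 is the limit $\theta\to0$. The main step is a comparison principle: among pivoted triangular matrices with given first and last diagonal entries, the smallest singular value is minimized by a Kahan matrix whose angle may vary from row to row. We also obtain

$$\tfrac13\sqrt N\,L(\theta)\le\Lambda(\theta)\le\sqrt N\,L(\theta),\qquad L(\theta)=\left(\frac{2}{1+\theta^{2/k}}\right)^{k}.\tag{2}$$

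The same principle gives the exponential rate of the worst ratio when $\sigma_1,\dots,\sigma_{k+1}$ are prescribed, under the assumptions listed in the abstract. Both results are stated in full in Sect. 7.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}$ for the smallest singular value. We put

$$D=\operatorname{diag}(1,\dots,1,\sqrt N)\in\mathbb R^{(k+1)\times(k+1)}.$$

**Definition 1** Let $G=(g_{ij})$ be square and upper triangular with positive diagonal entries $d_1,d_2,\dots$. For $0\le i<j$, put $\rho_i(j)=(\sum_{l>i}g_{lj}^2)^{1/2}$. We call $G$ *greedy* if $\rho_i(j)\le d_{i+1}$ for all $0\le i<j$.

A greedy matrix satisfies $d_j\le\rho_i(j)\le d_{i+1}$ and $|g_{ij}|\le d_i$. Its principal submatrices on consecutive indices are greedy.

The first lemma reduces the problem to order $k+1$. For $j=1$, this reduction is the one used in [11, Proposition 2].

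**Lemma 1** *Let $1\le j\le N$ and $\sigma_{k+j}(A)>0$. There is a greedy matrix $G$ of order $k+1$, with $d_i=r_{ii}$ for $i\le k$, such that*

$$\sigma_j(R_{3k})\le\sqrt N\,d_{k+1},\qquad \sigma_{\min}(GD)\le\sigma_{k+j}(A).$$

*Proof* Since $R$ has rank at least $k+j$, condition (1) gives $r_{11},\dots,r_{kk}>0$. Hence $R_{3k}$ has rank at least $j$. Let $Z$ be spanned by $j$ leading right singular vectors of $R_{3k}$.

The space $\mathbb R^k\times Z$ has dimension $k+j$. By the Courant–Fischer theorem, it contains a unit vector $(x,\xi z)$, with $z\in Z$ and $\|z\|=1$, for which $\|R(x,\xi z)\|\le\sigma_{k+j}(A)$. Put

$$G=\begin{pmatrix}R_{1k}&R_{2k}z/\sqrt N\\ 0&\|R_{3k}z\|/\sqrt N\end{pmatrix}.$$

Both inequalities follow from $\|R_{3k}z\|\ge\sigma_j(R_{3k})$ and $\|GD(x,\xi)\|=\|R(x,\xi z)\|$. For $i<k$, condition (1) and the triangle inequality give $\rho_i(k+1)\le\|z\|_1d_{i+1}/\sqrt N\le d_{i+1}$. Thus $G$ is greedy. □

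**Definition 2** For $c\in[0,1]^k$, put $s_i=\sqrt{1-c_i^2}$ and $\delta_i=s_1\cdots s_{i-1}$, with $\delta_1=1$. Let $C$ be the matrix of order $k+1$ with $C_{ij}=c_i$ for $i<j$ and zeros elsewhere. Define

$$K(c)=\operatorname{diag}(\delta_1,\dots,\delta_{k+1})(I-C),\qquad \tau(c)=\delta_{k+1},\qquad \mu(c)=\sigma_{\min}(K(c)D).$$

For $\theta>0$, define

$$\Lambda(\theta)=\frac{\sqrt N}{\theta}\max\{\tau(c):c\in[0,1]^k,\ \mu(c)\le\theta\}.\tag{3}$$

Equal $c_i$ give Kahan's matrix [10]. If $\tau(c)>0$, then $K(c)$ is greedy with $\rho_i(j)=\delta_{i+1}$ for all $j>i$, because $c_l^2\delta_l^2=\delta_l^2-\delta_{l+1}^2$.

The maximum in (3) exists by compactness. It is positive because $\mu(c)\le\sqrt N\tau(c)$. Since $\mu(0)=\tau(0)=1$, we have $\Lambda(\theta)=\sqrt N/\theta$ for $\theta\ge1$.

Suppose that $\tau(c)>0$. Put $M=\tau(c)K(c)^{-1}$ and $\pi_j=s_j\cdots s_k$, with $\pi_{k+1}=1$. Expanding $(I-C)^{-1}=\sum_pC^p$ gives

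$$M=(I-C)^{-1}\operatorname{diag}(\pi_j),\qquad M_{ii}=\pi_i,\qquad M_{ij}=c_i\pi_j\prod_{i<l<j}(1+c_l)\quad(i<j).\tag{4}$$

Moreover,

$$\sqrt N\,\tau(c)/\mu(c)=\|\sqrt N D^{-1}M\|_2 .\tag{5}$$

The following quantity lets us test a lower bound for $\sigma_{\min}$ one column at a time.

**Definition 3** Fix $\lambda>0$. For a square matrix $S$ with $\sigma_{\min}(S)^2>\lambda$, put

$$E_S(y)=\max_x\{\lambda\|x\|^2-\|y-Sx\|^2\}.$$

**Lemma 2** *The function $\sqrt{E_S}$ is a seminorm. The matrix $S'=\begin{pmatrix}S&p\\0&d\end{pmatrix}$ satisfies $\sigma_{\min}(S')^2>\lambda$ if and only if $E_S(p)+\lambda<d^2$. In that case,*

$$E_{S'}(y,r)=\max_{\xi\in\mathbb R}\{E_S(y-\xi p)+\lambda\xi^2-(r-\xi d)^2\}.\tag{6}$$

*Proof* The maximizer $x=(S^TS-\lambda I)^{-1}S^Ty$ is linear in $y$, so $E_S$ is a quadratic form. The choice $x=S^{-1}y$ shows that it is nonnegative. The criterion follows from

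$$\min_x\{\|S'(x,\xi)\|^2-\lambda\|(x,\xi)\|^2\}=\xi^2\bigl(d^2-\lambda-E_S(p)\bigr).$$

Maximizing first over $x$ in the definition of $E_{S'}$ gives (6). □

## 3 Evaluation from above

We begin with the comparison principle.

**Proposition 1** *Let $G$ be greedy of order $k+1$, with $d_1=1$ and $d_{k+1}=\tau$. There is $c\in[0,1)^k$ such that $\tau(c)=\tau$ and $\mu(c)\le\sigma_{\min}(GD)$.*

*Proof* Put $\lambda=\sigma_{\min}(GD)^2$. Suppose, to the contrary, that $\mu(c)^2>\lambda$ whenever $\tau(c)=\tau$.

*Step 1: a recurrence for Kahan matrices.* Call $(c_1,\dots,c_i)$ a *prefix* if $\delta_{i+1}\ge\tau$, with equality when $i=k$. Every prefix extends to a vector $c$ with $\tau(c)=\tau$.

Let $K_i$ be the leading block of order $i$ of $K(c)$. For $i\le k$, it consists of columns of $K(c)D$ with zero rows removed, so $\sigma_{\min}(K_i)^2>\lambda$. Every later column of $K(c)$ begins with $p_i=-(c_1\delta_1,\dots,c_i\delta_i)^T$. The number $h_i=E_{K_i}(p_i)$ depends only on the prefix. We set $h_0=0$.

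Applying Lemma 2 to $K_{i+1}$ and to $K(c)D$ gives

$$h_i+\lambda<\delta_{i+1}^2\quad(0\le i<k),\qquad h_k+\lambda/N<\tau^2 .\tag{7}$$

By (6), with $\xi$ replaced by $-\xi$, we have $h_i=F(h_{i-1},\delta_i,c_i)$, where

$$F(h,\delta,t)=\max_\xi\{(1+\xi)^2h+\lambda\xi^2-\delta^2(t-\xi)^2\}
=h-\delta^2t^2+\frac{(h+\delta^2t)^2}{\delta^2-h-\lambda}.$$

For $h\ge0$ and $h+\lambda<\delta^2$, this is a polynomial in $t$ with nonnegative coefficients. Hence increasing the last entry of a prefix does not decrease $h_i$.

*Step 2: comparison with $G$.* Let $G_i$ be the leading block of order $i$ of $G$. Let $y_{ij}$ consist of the first $i$ entries of column $j$. We prove the following statement for $i=1,\dots,k$.

$(\ast)$ We have $\sigma_{\min}(G_i)^2>\lambda$. For each $j>i$, there is a prefix of length $i$ with $\delta_{i+1}=\rho_i(j)$ and $h_i\ge E_{G_i}(y_{ij})$.

For $i=1$, (7) gives $\lambda<1$. Take $c_1=\sqrt{1-\rho_1(j)^2}$, which is at least $|g_{1j}|$. Then

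$$E_{G_1}(y_{1j})=\frac{\lambda g_{1j}^2}{1-\lambda}\le\frac{\lambda c_1^2}{1-\lambda}=h_1 .$$

Assume $(\ast)$ for some $i<k$. Write $p=y_{i,i+1}$ and $d=d_{i+1}$. The prefix for column $i+1$ has $\delta_{i+1}=d$, so (7) gives $E_{G_i}(p)+\lambda<d^2$. Thus $\sigma_{\min}(G_{i+1})^2>\lambda$ by Lemma 2.

Fix $j>i+1$ and put $\rho=\rho_i(j)$. Since $G$ is greedy, $\tau\le\rho\le d$. In the prefix for column $i+1$, increase $c_i$ until $\delta_{i+1}=\rho$. This does not decrease $h_i$. The prefix for column $j$ also has $\delta_{i+1}=\rho$. Keep whichever of these two has the larger $h_i$, and call that value $h$. Then

$$E_{G_i}(p)\le h,\qquad E_{G_i}(y_{ij})\le h .$$

Append $c_{i+1}=|g_{i+1,j}|/\rho$. The resulting sequence has $\delta_{i+2}=\rho_{i+1}(j)$, so it is a prefix. By (6) and the triangle inequality for $\sqrt{E_{G_i}}$,

$$\begin{aligned}
E_{G_{i+1}}(y_{i+1,j})&\le\sup_{\xi\ge0}\{(1+\xi)^2h+\lambda\xi^2-(c_{i+1}\rho-\xi d)^2\}\\
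&\le\sup_{\eta\ge0}\{(1+\eta)^2h+\lambda\eta^2-\rho^2(c_{i+1}-\eta)^2\}\\
&\le F(h,\rho,c_{i+1})=h_{i+1}.
\end{aligned}$$

In the second line we substituted $\eta=\xi d/\rho\ge\xi$. This proves $(\ast)$ for $i+1$.

*Step 3: the contradiction.* Take $i=k$ and $j=k+1$ in $(\ast)$. By (7),

$$N E_{G_k}(y_{k,k+1})+\lambda<N\tau^2 .$$

Lemma 2 now gives $\sigma_{\min}(GD)^2>\lambda$, contrary to the choice of $\lambda$. □

**Proposition 2** *Let $1\le j\le N$, $\sigma_{k+j}(A)>0$, and $\theta_j=\sigma_{k+j}(A)/\nu(A)$. Then*

$$\sigma_j(R_{3k})\le\Lambda(\theta_j)\,\sigma_{k+j}(A).$$

*Proof* Scale $A$ so that $\nu(A)=1$. Lemma 1 and Proposition 1 give $c$ with $\sigma_j(R_{3k})\le\sqrt N\tau(c)$ and $\mu(c)\le\theta_j$. Now use (3). □

To estimate $\Lambda$, we bound the matrix $M$ in (4).

**Lemma 3** *Let $\tau=\tau(c)>0$ and $\gamma=\sqrt{1-\tau^{2/k}}$. Then $\|M\|_2\le(1+\gamma)^k$.*

*Proof* For $1\le p\le k$,

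$$(C^p)_{ij}=\sum_{i=i_1<\dots<i_p<j}c_{i_1}\cdots c_{i_p}.$$

This sum has at most $\binom{j-2}{p-1}$ terms. Put $\Sigma_p=\sum_{i_1<\dots<i_p}c_{i_1}^2\cdots c_{i_p}^2$, where the indices run over $1,\dots,k$. The Cauchy–Schwarz inequality gives

$$\|C^p\|_F^2\le\sum_{j=2}^{k+1}\binom{j-2}{p-1}\Sigma_p=\binom kp\Sigma_p .$$

Maclaurin's inequality states that $\Sigma_p\le\binom kp(k^{-1}\sum_i c_i^2)^p$. By the arithmetic–geometric mean inequality,

$$k^{-1}\sum_i c_i^2=1-k^{-1}\sum_i s_i^2\le\gamma^2 .$$

Hence $\|C^p\|_2\le\binom kp\gamma^p$. By (4), $\|M\|_2\le\sum_{p=0}^k\|C^p\|_2\le(1+\gamma)^k$. □

With $\tau$ and $\gamma$ as in Lemma 3, put $\theta_\gamma=\tau/(1+\gamma)^k$. Then $\theta_\gamma^{2/k}=(1-\gamma)/(1+\gamma)$. Together with $\mu(c)\ge\sigma_{\min}(K(c))$ and Lemma 3, this gives

$$\mu(c)\ge\theta_\gamma,\qquad L(\theta_\gamma)=(1+\gamma)^k,\qquad \tau=\theta_\gamma L(\theta_\gamma).\tag{8}$$

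**Proposition 3** *For every $\theta>0$, we have $\Lambda(\theta)<\Lambda_0$. For $0<\theta\le1$, we also have $\Lambda(\theta)\le\sqrt N L(\theta)$.*

*Proof* Let $c$ be a maximizer in (3). The function

$$\theta L(\theta)=\cosh(k^{-1}\log\theta)^{-k}$$

increases on $(0,1]$. If $\theta\le1$, then (8) gives $\theta_\gamma\le\theta$, and hence $\tau(c)\le\theta L(\theta)$. This proves the second assertion.

For the first, put $Y_i=\sum_{j>i}\pi_j^2\prod_{i<l<j}(1+c_l)^2$ for $1\le i\le k$. Then $Y_k=1$ and $Y_i\ge\pi_{i+1}^2$. For $i\ge2$,

$$Y_{i-1}=\pi_i^2+(1+c_i)^2Y_i\le\bigl(s_i^2+(1+c_i)^2\bigr)Y_i\le4Y_i .$$

Thus row $i\le k$ of $M$ has squared norm $\pi_i^2+c_i^2Y_i\le Y_i\le4^{k-i}$. The last row has norm one. By (5),

$$\Lambda(\theta)^2\le\|\sqrt ND^{-1}M\|_2^2<\|\sqrt ND^{-1}M\|_F^2\le1+N\sum_{i=1}^k4^{k-i}=\Lambda_0^2 .$$

The middle inequality is strict because the matrix has rank $k+1\ge2$. □

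## 4 Evaluation from below

Let $A(c)\in\mathbb R^{m\times n}$ consist of the first $k$ columns of $K(c)$ and $N$ copies of its last column, with zero rows appended. Repeating the last column is the device of [11, Proposition 3].

For $\tau(c)>0$, this matrix satisfies (1) in its natural order. Its nonzero singular values are those of $K(c)D$. Its trailing block has a single nonzero row, all of whose entries equal $\tau(c)$. Therefore,

$$\nu(A(c))=1,\qquad \mathrm{SVD}_k(A(c))=\mu(c),\qquad \mathrm{pivotQR}_k(A(c))=\sqrt N\,\tau(c).\tag{9}$$

**Proposition 4** *Let $0<\theta\le1$, and let $c$ be a maximizer in (3). Then*

$$\frac{\sigma_{k+1}(A(c))}{\nu(A(c))}=\theta,\qquad \frac{\mathrm{pivotQR}_k(A(c))}{\mathrm{SVD}_k(A(c))}=\Lambda(\theta).$$

*Proof* Suppose that $\mu(c)<\theta$. Then $c\ne0$, since $\mu(0)=1$. Shrinking $c$ slightly increases $\tau(c)$ and preserves $\mu(c)\le\theta$, which is impossible. Hence $\mu(c)=\theta$, and (9) applies. □

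Equal angles are already optimal within a constant factor.

**Proposition 5** *For $0<\theta\le1$,*

$$\Lambda(\theta)\ge\sqrt N\max\left\{1,\frac{L(\theta)-1}{2}\right\}\ge\frac{\sqrt N}{3}L(\theta).$$

*Moreover, $\Lambda(\theta)\to\Lambda_0$ as $\theta\to0$.*

*Proof* Take $c=(\gamma,\dots,\gamma)$. The continuous function $\mu(c)$ equals $1$ at $\gamma=0$ and $0$ at $\gamma=1$. Choose $\gamma<1$ with $\mu(c)=\theta$, and put $B=(1+\gamma)^k$. Since $L$ decreases, (8) gives $B\ge L(\theta)$.

By (3) and (5), $\Lambda(\theta)/\sqrt N$ is at least the 2-norm of any submatrix of the first $k$ rows of $M$. Row $k$ has norm one. It remains to find a submatrix of norm at least $(B-1)/2$, and we may assume $\gamma>0$.

Put $a=\lceil k/2\rceil$ and $q=(1-\gamma)/(1+\gamma)$. For $i\le a<j$, (4) reads

$$M_{ij}=B\cdot\gamma(1+\gamma)^{-i}\cdot q^{(k+1-j)/2}.$$

This block has rank one, and its squared norm is

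$$B^2\cdot\frac{\gamma}{2+\gamma}\bigl(1-(1+\gamma)^{-2a}\bigr)\cdot\frac{1+\gamma}{2\gamma}\bigl(1-q^{k+1-a}\bigr).$$

We have $q\le(1+\gamma)^{-2}$, $2a\ge k$, and $2(k+1-a)\ge k$. Each of the two differences is therefore at least $1-1/B$. The squared norm is thus at least $(B-1)^2/4$, as required.

As $\theta\to0$, the inequality $\theta_\gamma\le\theta$ forces $\gamma\to1$. The last column of $\sqrt ND^{-1}M$ gives

$$\Lambda(\theta)^2\ge1+N\gamma^2\sum_{i=1}^k(1+\gamma)^{2(k-i)}\longrightarrow\Lambda_0^2 .$$

Proposition 3 completes the proof. □

## 5 Evaluation for prescribed singular values

In this section, $k\ge2$ and $\sigma_1\ge\dots\ge\sigma_{k+1}>0$ are the leading singular values of $A$. Put

$$t_i=\log\frac{\sigma_i}{\sigma_{i+1}}\quad(1\le i<k),\qquad t_{\max}=\max_{i<k}t_i,\qquad \psi(t)=\log\bigl(1+\sqrt{1-e^{-2t}}\bigr),$$

and

$$P=\prod_{i=1}^{k-1}\left(1+\sqrt{1-\frac{\sigma_{i+1}^2}{\sigma_i^2}}\right)=\exp\sum_{i=1}^{k-1}\psi(t_i),\qquad H=\min\left\{P,\frac{\sigma_k}{\sigma_{k+1}}\right\}.\tag{10}$$

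We have $\psi(0)=0$, $\psi(t)\le\sqrt{2t}$, and $\psi'(t)=(1-e^{-2t})^{-1/2}-1$. Thus $\psi$ is increasing and concave. Consequently, $\psi(a+b)\le\psi(a)+\sqrt{2b}$ for $a,b\ge0$, and $q\psi(t/q)$ is nondecreasing in $q>0$.

### 5.1 Upper bounds

Let $G$ be any greedy matrix of order $q+1\ge2$. Proposition 1 and Lemma 3, used after scaling with $k=q$ and $N=1$, give

$$d_{q+1}\|G^{-1}\|_2\le\exp\left(q\,\psi\Bigl(\frac1q\log\frac{d_1}{d_{q+1}}\Bigr)\right).\tag{11}$$

From now on, $G$ is the matrix of Lemma 1 for $j=1$. We relate its diagonal to the singular values by a determinant argument of the kind used in [4, 7].

**Lemma 4** *The numbers $\epsilon_i=\log(\sqrt n\,d_i/\sigma_i)$, $1\le i\le k$, are nonnegative, and their sum is at most $\frac k2\log n$.*

*Proof* The residual after $i-1$ steps has Frobenius norm at most $\sqrt n\,d_i$, so $\sigma_i\le\sqrt n\,d_i$. The product $d_1\cdots d_k$ is the product of the singular values of the $k$ selected columns. By interlacing, it is at most $\sigma_1\cdots\sigma_k$. □

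**Proposition 6** *For every integer $w\ge1$,*

$$\log\frac{\mathrm{pivotQR}_k(A)}{\sqrt N\,\sigma_{k+1}}\le\sum_{i=1}^{k-w}\psi\Bigl(\frac1w\log\frac{\sigma_i}{\sigma_{i+w}}\Bigr)+k\sqrt{\frac{\log n}{w}}+\frac{2k}{\sqrt w}+\frac{3w}2 .\tag{12}$$

*If $t_1,\dots,t_{k-1}$ is nonincreasing or nondecreasing, then*

$$\mathrm{pivotQR}_k(A)\le\sqrt N\,P\,e^{6\Delta}\,\sigma_{k+1},\qquad \Delta=(k^2\log n)^{1/3}.\tag{13}$$

*Proof* Put $U=\operatorname{diag}(d_i)^{-1}G$. This matrix is unit upper triangular, with entries of modulus at most one. By Lemma 1,

$$\frac{\mathrm{pivotQR}_k(A)}{\sqrt N\,\sigma_{k+1}}\le d_{k+1}\|G^{-1}\|_2\le\|U^{-1}\|_2 .$$

Partition $\{1,\dots,k+1\}$ into intervals $J$. Let $\beta_J$ be the sum of the moduli of the entries of $U_{JJ}^{-1}$. Suppose that $Ux=y$ and $\|y\|_\infty\le1$. Back substitution gives

$$\|x_J\|_1\le\beta_J\Bigl(1+\sum_{l>\max J}|x_l|\Bigr).$$

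Induction over the intervals yields $1+\|x\|_1\le\prod_J(1+\beta_J)$. Hence

$$\|U^{-1}\|_2\le\prod_J(1+\beta_J).\tag{14}$$

For a singleton, $\beta_J=1$. Now consider $J=\{i,\dots,i+w-1\}$ with $i\le k-w$, and put $\psi_i=\psi(w^{-1}\log(d_i/d_{i+w}))$.

The column of $U_{JJ}^{-1}$ indexed by $j$ is $d_j$ times the last column of the inverse of the principal submatrix of $G$ on $\{i,\dots,j\}$, followed by zeros. For $j=i$, its norm is one. For $j>i$, its norm is at most $e^{w\psi_i}$, by (11) and the monotonicity of $q\psi(t/q)$ in both variables. Therefore,

$$1+\beta_J\le2w^{3/2}e^{w\psi_i}.$$

For each residue class modulo $w$, use these intervals for all $1\le i\le k-w$ in that class. At most $2w$ indices remain, and we make them singletons. Taking logarithms in (14) and averaging over the $w$ classes gives

$$\log\|U^{-1}\|_2\le\sum_{i=1}^{k-w}\psi_i+\frac kw\log(2w^{3/2})+2w\log2 .$$

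The last two terms are at most $2k/\sqrt w$ and $3w/2$, respectively. By Lemma 4,

$$\psi_i\le\psi\Bigl(\frac1w\log\frac{\sigma_i}{\sigma_{i+w}}\Bigr)+\sqrt{\frac{2\epsilon_i}{w}},\qquad
\sum_{i=1}^k\sqrt{\frac{2\epsilon_i}w}\le k\sqrt{\frac{\log n}w},$$

where the second estimate uses the Cauchy–Schwarz inequality. This proves (12).

The argument of $\psi$ in (12) is the mean of $t_i,\dots,t_{i+w-1}$. It is at most $t_i$ in the nonincreasing case and at most $t_{i+w-1}$ in the nondecreasing case. In either case, the sum is at most $\log P$. Finally, take $w=\lceil\Delta\rceil$. Since $\log n\ge1$, we have $w\le2\Delta$, and the other three terms are at most $\Delta$, $2\Delta$, and $3\Delta$. □

Lemma 4 also gives an elementary bound for the case of a small gap.

**Lemma 5** *We have $\mathrm{pivotQR}_k(A)\le\sqrt N\,\sigma_k\exp\sqrt{2kt_{\max}\log n}$.*

*Proof* For $1\le p\le k$, some $i$ with $k-p<i\le k$ satisfies $\epsilon_i\le k\log n/(2p)$. Hence

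$$\log\frac{d_k}{\sigma_k}\le\log\frac{d_i}{\sigma_k}\le(p-1)t_{\max}+\frac{k-p}{2p}\log n .$$

Put $p_0=\sqrt{k\log n/(2t_{\max})}$, with $p_0=\infty$ if $t_{\max}=0$. Take $p=\lceil p_0\rceil$ if $p_0\le k$, and $p=k$ otherwise. In both cases, the right-hand side is at most $\sqrt{2kt_{\max}\log n}$. Lemma 1 gives $\mathrm{pivotQR}_k(A)\le\sqrt N d_k$, which finishes the proof. □

### 5.2 Lower bound

We start with a Kahan matrix and adjust its singular values by appending columns too small to change the pivots. Chen et al. [3] used such a completion to obtain orthonormal rows.

**Proposition 7** *Let $m\ge n\ge5(k+1)^4$. For any $\sigma_1\ge\dots\ge\sigma_{k+1}>0$, there is $A\in\mathbb R^{m\times n}$ with exactly these nonzero singular values and*

$$\mathrm{pivotQR}_k(A)\ge H\sigma_{k+1}/\sqrt{k+1}.$$

*Proof* Put $\kappa=k+1$. Choose $c$ so that $s_i=\sigma_{i+1}/\sigma_i$ for $i<k$ and $s_k=H\sigma_{k+1}/\sigma_k\le1$. The matrix $\hat K=\sigma_1\kappa^{-1/2}K(c)$ has diagonal entries

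$$d_i=\sigma_i/\sqrt\kappa\quad(i\le k),\qquad d_{k+1}=H\sigma_{k+1}/\sqrt\kappa .$$

Let $\hat K=\sum_i\hat\sigma_iu_iv_i^T$ be an SVD. The subscript $\ge l$ will denote restriction to rows $l,\dots,k+1$.

We first show that $\hat\sigma_i\le\sigma_i$ for all $i$. For $l\le k$,

$$\hat\sigma_l\le\|\hat K_{\ge l}\|_F\le\sqrt\kappa\,d_l=\sigma_l .\tag{15}$$

Let $x$ be the last column of $(I-C)^{-1}$. By (4) and telescoping, $\|x\|_1=\prod_{i\le k}(1+c_i)\ge P$. Also $\|\hat Kx\|=d_{k+1}$. Hence $\hat\sigma_{k+1}\le\sqrt\kappa\,d_{k+1}/P\le\sigma_{k+1}$.

Next we show that

$$\hat\sigma_i\ge\sigma_i/(2\kappa)\qquad(i\le k).\tag{16}$$

Let $x$ be any vector with $x_{k+1}=0$. Put $y=(I-C)^Tx$ and $z_j=\sum_{l\le j}c_lx_l$, with $z_0=0$. Then $z_k=-y_{k+1}$, and for $j\le k$,

$$x_j=y_j+z_{j-1},\qquad z_{j-1}=\frac{z_j-c_jy_j}{1+c_j}.$$

Backward induction gives $|z_j|\le\|y\|_\infty$, so $\|x\|\le2\sqrt k\,\|y\|$. It follows that every $x$ supported on the first $i\le k$ coordinates satisfies $\|\hat K^Tx\|\ge d_i\|x\|/(2\sqrt k)$. The Courant–Fischer theorem gives (16).

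For each $i\le k+1$, append to $\hat K$ exactly $4\kappa^3$ copies of

$$b_i=\sqrt{\frac{\sigma_i^2-\hat\sigma_i^2}{4\kappa^3}}\;u_i .$$

The resulting matrix has $\kappa+4\kappa^4\le n$ columns. Its product with its transpose is $\sum_i\sigma_i^2u_iu_i^T$, so it has the required singular values. Pad it with zeros to obtain $A$.

For $i,l\le k$, (15) and (16) give

$$\|(b_i)_{\ge l}\|\le\frac{\sigma_i}{2\kappa^{3/2}\hat\sigma_i}\|\hat K_{\ge l}v_i\|\le d_l .$$

Also $\|b_{k+1}\|\le\sigma_{k+1}/\sqrt\kappa\le d_l$. Thus the first $k$ columns are selected in order. The residual of column $k+1$ then has norm $d_{k+1}$, which proves the proposition. □

## 6 Numerical examples

For $k=1$, the matrix $(K(c)D)^TK(c)D$ has trace $n$ and determinant $N\tau(c)^2$. Hence $\Lambda(\theta)=\sqrt{n-\theta^2}$ for $0<\theta\le1$, whereas $\Lambda_0=\sqrt n$.

The following values are obtained by evaluating the formulas. By (2), the last two columns are within a factor of three of the true worst ratio divided by $\sqrt N$.

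| $k$ | $\Lambda_0/\sqrt N$ | $L(10^{-16})$ | $L(10^{-8})$ |
|---|---|---|---|
| 25 | $1.9\cdot10^{7}$ | $9.3\cdot10^{6}$ | $1.9\cdot10^{5}$ |
| 50 | $6.5\cdot10^{14}$ | $3.7\cdot10^{10}$ | $3.6\cdot10^{6}$ |
| 100 | $7.3\cdot10^{29}$ | $1.3\cdot10^{13}$ | $1.9\cdot10^{7}$ |

Finally, let $n=5(k+1)^4$, $\sigma_i=0.8^i$ for $i\le k$, and $\sigma_{k+1}=2^{-k}\sigma_k$. Up to factors $e^{o(k)}$, the geometric-mean bound of [7] gives an error of at most $0.8^{k/2}$, and Theorem 1 gives $0.8^k$. Here $P=1.6^{k-1}$, so Propositions 6 and 7 show that the worst error is $0.64^ke^{o(k)}$.

## 7 Conclusion

Propositions 2–5 give the following strengthening of Theorem 1.

**Theorem 2** *Let $m\ge n>k\ge1$, and define $\Lambda$ by (3). Every $A\in\mathbb R^{m\times n}$ of rank greater than $k$ satisfies*

$$\mathrm{pivotQR}_k(A)\le\Lambda(\theta)\,\mathrm{SVD}_k(A),\qquad \theta=\sigma_{k+1}(A)/\nu(A).$$

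*Furthermore, the following statements hold.*

1. *For every $0<\theta\le1$, equality is attained by a matrix $A(c)$ with that value of $\theta$.*
2. *For every $\theta>0$, we have $\Lambda(\theta)<\sqrt{\frac{4^k-1}{3}(n-k)+1}$. The right-hand side is the limit of $\Lambda(\theta)$ as $\theta\to0$.*
3. *For $0<\theta\le1$,*
$$\frac{\sqrt{n-k}}{3}\left(\frac2{1+\theta^{2/k}}\right)^k\le\Lambda(\theta)\le\sqrt{n-k}\left(\frac2{1+\theta^{2/k}}\right)^k .$$
4. *Whenever $1\le j\le n-k$ and $\sigma_{k+j}(A)>0$,*
$$\sigma_j(R_{3k})\le\Lambda\bigl(\sigma_{k+j}(A)/\nu(A)\bigr)\,\sigma_{k+j}(A).$$ □

We have $\nu(A)\le\sigma_1(A)$, the function $L$ decreases, and $\Lambda(\theta)<\sqrt N$ for $\theta>1$. Hence every matrix of rank greater than $k$ also satisfies

$$\mathrm{pivotQR}_k(A)\le\sqrt{n-k}\left(\frac{2}{1+(\sigma_{k+1}(A)/\sigma_1(A))^{2/k}}\right)^k\mathrm{SVD}_k(A).$$

Propositions 6 and 7 and Lemma 5 give the second result.

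**Theorem 3** *Let $k\ge2$ and $m\ge n\ge5(k+1)^4$. Let $\sigma_1\ge\dots\ge\sigma_{k+1}>0$, and suppose that $\sigma_{i+1}/\sigma_i$ is monotone in $i$ for $1\le i<k$. Let $W$ be the least upper bound of $\mathrm{pivotQR}_k(A)/\mathrm{SVD}_k(A)$ over all $A\in\mathbb R^{m\times n}$ with these leading singular values. With $H$ as in (10) and $t_{\max}=\max_{i<k}\log(\sigma_i/\sigma_{i+1})$,*

$$\frac{H}{\sqrt{k+1}}\le W\le\sqrt{n-k}\;H\exp\left(\max\left\{6(k^2\log n)^{1/3},\ \sqrt{2kt_{\max}\log n}\right\}\right).$$

*In particular, if $k\to\infty$ with $\log n=o(k)$ and $t_{\max}$ bounded, then*

$$W=e^{o(k)}\min\left\{\frac{\sigma_k}{\sigma_{k+1}},\ \prod_{i=1}^{k-1}\left(1+\sqrt{1-\frac{\sigma_{i+1}^2}{\sigma_i^2}}\right)\right\}.$$ □

The upper bound in Theorem 3 holds for every $n>k$. The lower bound does not need monotonicity.

## 8 Future work

Formula (3) is exact, but for $k\ge2$ we have not evaluated its maximum in closed form. We also do not claim that $\Lambda$ is the best function for $\theta>1$, or for $j>1$ in part 4 of Theorem 2. For prescribed singular values, it remains to reduce the number of columns in Proposition 7, to find the true size of the subexponential factor, and to match (12) from below when the quotients $\sigma_{i+1}/\sigma_i$ oscillate.
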